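\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The Capacity Lost to Heterogeneity in\\ Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ernvall, El Rouayheb, Hollanti and Poor proved that the capacity of a heterogeneous $(n,k,d)$ distributed storage system is at most that of the homogeneous system with the same average resources. We strengthen this bound, in the same functional repair model with $k\ge2$, by subtracting a penalty for the dispersion of the storage capacities and of the repair bandwidths. For every $k$, $d$ and segment of the storage--bandwidth tradeoff, the two coefficients of the penalty are optimal up to an absolute constant among coefficients that do not depend on $n$. In some boundary cases, including $k=d$, these optimal coefficients are zero. For all $n$, boundary cases included, we list the systems that attain the original bound. We also show that the capacity can be computed in polynomial time when the bandwidth depends only on the helper, and is NP-hard to compute when it depends on the failed node as well.
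\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed storage system (DSS) keeps a file on $n$ nodes so that any $k$ of them can recover it, and replaces a failed node by downloading data from $d$ survivors. Dimakis \emph{et al.}~\cite{DGWWR} found the largest possible file size, $C^{ho}(\alpha,\gamma)$, when each node stores $\alpha$ units and each repair draws $\gamma/d$ units from every helper.

Peer-to-peer and caching systems are built from unequal devices joined by unequal links. Ernvall, El Rouayheb, Hollanti and Poor~\cite{EEHP} proposed a model in which all storage capacities and repair bandwidths may differ. Their main theorem bounds the capacity $C$ in terms of the average storage $\ba$ and the average total repair bandwidth $\bg$:
\begin{equation}\label{eq:old}
C\le C^{ho}(\ba,\bg).
\end{equation}

This bound treats a very unbalanced system and a uniform one alike. It leaves open whether heterogeneity has to cost anything, since a well-chosen bandwidth allocation might make up for unequal storage. We show that such compensation can be complete only in a few cases, which we list, and we give a lower bound on the loss.

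\paragraph*{Contributions}
Our main result, for $k\ge2$, is the inequality
\[
C\le C^{ho}(\ba,\bg)-\max\{a\Delta_\alpha/92,\ b\Delta_\beta/148\}.
\]
Here $\Delta_\alpha$ and $\Delta_\beta$ measure the dispersion of the two resources, and $a,b$ are explicit functions of $k$, $d$ and the segment of the tradeoff curve on which the system operates. We match each coefficient up to an absolute constant by systems with $n=d+1$. When $n=d+1$ and the parameters are proportionally far from their extreme values, the penalty determines the loss of every system within a factor $O(\log n)$.

The coefficients vanish in some boundary cases, including $k=d$. Our second result covers these cases too: it gives necessary and sufficient conditions for equality in \eqref{eq:old}. In a homogeneous system they show that symmetric repair is the unique optimum throughout an explicit range of parameters.

Finally, we address the question raised in \cite{EEHP} of computing $C$ efficiently. We give a polynomial algorithm for bandwidths that depend only on the helper, which is the setting of the capacity formula in that paper. If they may also depend on the failed node, the problem is NP-hard.

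\paragraph*{Related work}
Yu, Shum and Sung~\cite{YSS} and Benerjee and Gupta~\cite{BG} studied min-cut formulas for heterogeneous systems and used them as constraints in linear programs. Like the formula in \cite{EEHP}, these range over exponentially many cuts. Explicit results are known for two classes of helpers~\cite{AKG}, for clustered systems~\cite{SCYM}, and for a fixed list of download sizes that may be assigned to the helpers in any order~\cite{PB}. That downloads must be uniform at the minimum storage point is folklore. Elishco and Barg~\cite{EB} averaged cuts over failure orders to bound the capacity of a dynamical model, and we start from the same kind of average. We know of no earlier penalty term or classification of equality for the general model of \cite{EEHP}.

Several of our tools come from combinatorics. Spencer~\cite{Sp} showed that the best ranking of a tournament beats a random one by order $n^{3/2}$. Charikar, Makarychev and Makarychev~\cite{CMM} related this advantage, in any digraph, to a cut norm up to a logarithmic factor. Our two-sided estimate is an analogue of theirs. Storage cuts also involve node weights and the symmetric part of the bandwidth matrix, and the latter behaves like one-sided graph discrepancy~\cite{BS}. We treat these together by means of Riesz products, a classical device of harmonic analysis. Our algorithm follows the pattern of dynamic programs for scheduling with rejection~\cite{EK}.

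\paragraph*{Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:loss} derives the bounds on the capacity loss, and Section~\ref{sec:comp} treats computation. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

We use the model of \cite{EEHP} with $2\le k\le d\le n-1$. Node $j\in[n]=\{1,\dots,n\}$ has storage capacity $\alpha_j\ge0$. When it fails, it may be repaired from any helper set $S\subseteq[n]\setminus\{j\}$ of size $d$, and helper $i\in S$ then sends $\beta_{ijS}\ge0$ units. If $n=d+1$ we write simply $\beta_{ij}$. Let $\ba$ and $\bb$ be the averages of all the $\alpha_j$ and of all the $\beta_{ijS}$, and let $\bg=d\bb$. For a vector such as $\alpha$, we write $\alpha(F)=\sum_{j\in F}\alpha_j$.

Repair is functional. As in \cite{DGWWR,EEHP}, the capacity $C$ is the smallest value of a cut between the source and a user in an information flow graph of the system. Upper bounds on $C$ also apply to exact repair. For $j\notin F$, put
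\[
w(j,F)=\min\Big\{\alpha_j,\ \min_S\sum_{i\in S\setminus F}\beta_{ijS}\Big\}.
\]
Then
\begin{equation}\label{eq:cap}
C=\min_{\pi}\sum_{i=1}^k w(\pi_i,\{\pi_1,\dots,\pi_{i-1}\}),
\end{equation}
where $\pi$ ranges over sequences of distinct nodes. This is the known min-cut formula \cite{EEHP,BG}; Appendix~\ref{app:cap} recalls its proof. We abbreviate
\[
C^{ho}=C^{ho}(\ba,\bg)=\sum_{i=1}^k\min\{\ba,(d-i+1)\bb\},
\]
and call $\delta=C^{ho}-C$ the \emph{loss}.

An integer $l\in\{0,\dots,k\}$ is a \emph{segment index} of the system if
\[
\ba\le(d-l+1)\bb\ \text{ when } l>0,\qquad \ba\ge(d-l)\bb\ \text{ when } l<k .
\]
Thus storage limits the first $l$ terms of $C^{ho}$ and bandwidth limits the others. A segment index always exists. If there are several, our results hold for each. Set
\[
N=d+1,\quad m=k-l,\quad r=d-k+1,\quad s=\min\{m,r\},\quad t=\min\{l,m,r\},
\]
so that $l+m+r=N$.

The \emph{storage dispersion} is $\Delta_\alpha=\frac1n\sum_j|\alpha_j-\ba|$. To measure bandwidth dispersion, consider a set $T$ of $N$ nodes. The repairs inside $T$ are described by the array $\beta^T_{ij}=\beta_{ij,T\setminus\{j\}}$, indexed by distinct $i,j\in T$. Denote its average by $\bb_T$. On such arrays we use the normalized cut norm
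\[
\cut{Y}=\frac1{Nd}\max_{f,g:T\to[-1,1]}\ \sum_{i\ne j}f(i)Y_{ij}g(j).
\]
The \emph{bandwidth dispersion} is $\Delta_\beta=\E_T\cut{\beta^T-\bb_T}$, where $T$ is uniformly random. It is zero exactly when each array $\beta^T$ is constant.

\section{Main Results}\label{sec:results}

For $s\ge2$, define
\[
b=t^2+s,\qquad a=\min\Big\{t,\ \frac{r\sqrt b}{m}\Big\}.
\]
For $s=1$ let $a=b=0$. For $s=0$, that is $l=k$, let $a=\min\{k,r\}$ and $b=0$.

\begin{theorem}\label{th:main}
Every heterogeneous DSS with $k\ge2$ and segment index $l$ satisfies
\begin{equation}\label{eq:main}
C\le\sum_{i=1}^k\min\Big\{\ba,(d-i+1)\frac{\bg}{d}\Big\}
-\max\Big\{\frac{a\Delta_\alpha}{92},\ \frac{b\Delta_\beta}{148}\Big\}.
\end{equation}
\end{theorem}

If $l,m,r$ are all of order $d$, then $a$ has order $d$ and $b$ has order $d^2$. In that regime, a fixed relative dispersion in either resource costs a fixed fraction of $C^{ho}$, however the other resource is allocated. The next theorem shows that neither coefficient can be improved by more than an absolute factor without using $n$. This includes the cases in which they are zero.

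\begin{theorem}\label{th:sharp}
For all $2\le k\le d$ and $0\le l\le k$, there are two systems with $n=d+1$ and segment index $l$ such that the first has $\Delta_\alpha>0$ and $\delta\le2a\Delta_\alpha$, and the second has $\Delta_\beta>0$ and $\delta\le2b\Delta_\beta$.
\end{theorem}

When all survivors help, the same two dispersions also bound the loss from above.

\begin{theorem}\label{th:rev}
If $n=d+1$, then
\[
C\ge C^{ho}-\frac n2\Delta_\alpha-n(n-1)\lceil\log_2n\rceil\Delta_\beta .
\]
In particular, if also $s\ge2$ and $t\ge\theta n$ for some $\theta>0$, the penalty in \eqref{eq:main} is within a factor $O(\theta^{-2}\log n)$ of the loss.
\end{theorem}

We next determine, for arbitrary $n$, the systems that lose nothing. Call a system \emph{aligned} if, for all $j$, $S$ and $U\subseteq S$,
\begin{equation}\label{eq:aligned}
\begin{aligned}
&\textstyle\sum_{i\in U}\beta_{ijS}\ge\alpha_j&&\text{when $l>0$ and $|U|=d-l+1$},\\
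&\textstyle\sum_{i\in U}\beta_{ijS}\le\alpha_j&&\text{when $l<k$ and $|U|=d-l$}.
\end{aligned}
\end{equation}
This asks each individual repair to satisfy the inequalities that define $l$.

\begin{theorem}\label{th:eq}
A DSS with $k\ge2$ and segment index $l$ has $C=C^{ho}$ if and only if it is aligned and one of the following holds.
\begin{enumerate}
\item $l=k$, and all $\alpha_j$ are equal.
\item $l=k-1$, and $\beta_{ijS}=\alpha_i-(\alpha(S)-C^{ho})/r$ for all $i,j,S$.
\item $l\le k-2$ and $k<n-1$; all $\beta_{ijS}$ are equal; and, if $l\ge1$, all $\alpha_j$ are equal.
\item $l\le k-2$ and $k=d=n-1$; $\beta_{ij}=\beta_{ji}$ for all $i\ne j$; if $l=1$, then $\alpha_j-\sum_{i\ne j}\beta_{ij}$ is independent of $j$; and, if $l\ge2$, then $\beta_{ij}-(\alpha_i+\alpha_j)/m$ is independent of $i,j$.
\end{enumerate}
\end{theorem}

These results sharpen the optimality of symmetric repair proved in \cite[Cor.~2]{EEHP}.

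\begin{corollary}\label{cor:sym}
Let $k\ge2$. Suppose every node stores $\alpha$ and every repair downloads $\gamma$ in total. If $\sigma$ is the average of $|\beta_{ijS}-\gamma/d|$, then
\[
C\le C^{ho}(\alpha,\gamma)-\frac{b\,\sigma}{210\sqrt d}.
\]
If $\alpha\ge(d-k+1)\gamma/d$, symmetric repair is the only allocation that attains $C^{ho}(\alpha,\gamma)$, except possibly when $k=d=n-1$ and $\alpha>(d-1)\gamma/d$.
\end{corollary}

Our last result concerns the exact value of $C$.

\begin{theorem}\label{th:alg}
Suppose $\beta_{ijS}=\beta_i$ for all $j,S$. For $P\subseteq[n]$, let $\Sigma_P(q)$ be the sum of the $q$ smallest $\beta_i$ with $i\notin P$. Then
\begin{equation}\label{eq:alg}
C=\min_{|P|\le k}\Big(\alpha(P)+\sum_{i=|P|+1}^k\Sigma_P(d-i+1)\Big),
\end{equation}
and $C$ can be computed with $O(nk^2+n\log n)$ arithmetic operations and comparisons. If the bandwidth may depend on both the helper and the failed node, computing $C$ is NP-hard, even for $k=d=n-1$, equal storage capacities and $\beta_{ij}\in\{0,1\}$.
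\end{theorem}

\section{Capacity Loss of Heterogeneous DSS}\label{sec:loss}

\subsection{Example \& Proof of Theorem~\ref{th:main}}

Take $(n,k,d)=(4,2,3)$, large storage capacities, and helper bandwidths $(\beta_1,\dots,\beta_4)=(1,1,3,3)$. Order the nodes as $\pi_1,\dots,\pi_4$ and let $\pi_1,\pi_2$ fail in turn. A user who contacts their replacements is separated from the source by a cut of value $\beta_{\pi_2}+2\beta_{\pi_3}+2\beta_{\pi_4}$. Its average over all orders is $10=C^{ho}$. Now exchange the first two nodes whenever this puts the smaller bandwidth second. The average drops by $2/3$, so $\delta\ge2/3$. The general proof makes many such exchanges at once, and most of the work lies in controlling their interactions.

For a set $T$ of $N$ nodes and an ordering $\pi$ of $T$, let
\begin{equation}\label{eq:X}
X(T,\pi)=\sum_{i=1}^{l}\alpha_{\pi_i}+\sum_{i=l+1}^{k}\ \sum_{h=i+1}^{N}\beta^T_{\pi_h\pi_i}.
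\end{equation}
Using the helper sets $T\setminus\{\pi_i\}$ in \eqref{eq:cap} gives
\begin{equation}\label{eq:chain}
C\le\sum_{i=1}^kw(\pi_i,\{\pi_1,\dots,\pi_{i-1}\})\le X(T,\pi),
\end{equation}
where the second inequality holds term by term. If $T$ and $\pi$ are uniform, each storage term of \eqref{eq:X} has mean $\ba$ and each bandwidth term has mean $\bb$. Hence $\E X=C^{ho}$. Writing
\[
G_T=\E_\pi X(T,\pi)-\min_\pi X(T,\pi),
\]
we obtain
\begin{equation}\label{eq:gap}
\delta\ge\E_TG_T .
\end{equation}
Since $G_T\ge0$, this recovers \eqref{eq:old}. The improvement comes from the following estimate, proved in Appendix~\ref{app:local}.

\begin{proposition}\label{pr:local}
Let $s\ge2$, and let $\ba_T$ be the average of $\alpha$ on $T$. Then
\[
\frac aN\sum_{j\in T}|\alpha_j-\ba_T|\le46\,G_T,\qquad b\,\cut{\beta^T-\bb_T}\le148\,G_T .
\]
\end{proposition}

Suppose $s\ge2$. The second inequality and \eqref{eq:gap} give $b\Delta_\beta\le148\delta$. Let $x,y$ be a uniform pair of distinct nodes. By Jensen's inequality, $\Delta_\alpha$ is at most the mean absolute difference of the capacities of two independent nodes, and conditioning on distinctness cannot decrease this mean. We may draw $x,y$ by first drawing $T$, so
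\[
\Delta_\alpha\le\E|\alpha_x-\alpha_y|\le2\,\E_T\frac1N\sum_{j\in T}|\alpha_j-\ba_T| .
\]
It follows that $a\Delta_\alpha\le92\delta$.

If $s=1$, the claim is $\delta\ge0$. If $s=0$, then $X=\sum_{i\le k}\alpha_{\pi_i}$. Match $a=\min\{k,r\}$ of the first $k$ positions with distinct later positions, and move the smaller capacity in each pair to the earlier position. This lowers $\E X$ by $\frac a2\E|\alpha_x-\alpha_y|$, so $\delta\ge a\Delta_\alpha/2$. This proves Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:rev}}

Extend a minimizer of \eqref{eq:cap} to an ordering $\pi$ of $[n]$. Let $J$ be the set of positions $i\le k$ whose term is smaller than $\alpha_{\pi_i}$, and let $Y_{ij}=\beta_{ij}-\bb$. Replacing all resources in this cut by their averages gives a value of at least $C^{ho}$. Therefore
\[
\delta\le\sum_{i\in[k]\setminus J}(\ba-\alpha_{\pi_i})-\sum_{i\in J}\sum_{h>i}Y_{\pi_h\pi_i}.
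\]
The first sum is at most $n\Delta_\alpha/2$.

Split the second sum into $\lceil\log_2n\rceil$ parts according to the most significant bit in which $h-1$ and $i-1$ differ. Each part is a sum over rectangles $H_c\times J_c$, one for each common prefix $c$. The sets $H_c$ are disjoint, and so are the sets $J_c$. Choose an independent random sign for each $c$. Give this value to $f$ on the nodes in positions $H_c$ and to $g$ on the nodes in positions $J_c$, and let $f,g$ vanish elsewhere. The part in question equals $\E\sum f(i)Y_{ij}g(j)$, so its absolute value is at most $n(n-1)\Delta_\beta$. This proves the inequality. The last assertion follows because $a\ge\theta^2n$ and $b\ge\theta^2n^2$.

\subsection{Proof of Corollary~\ref{cor:sym}}

Here $\bb_T=\gamma/d$ for every $T$. Khintchine's inequality with the best constant~\cite{Sz} states that $\E|\sum_i f_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for real $c_i$ and independent uniform signs $f_i$. For $d$ terms, the right side is at least $\sum_i|c_i|/\sqrt{2d}$. Apply this to each column of $Y=\beta^T-\gamma/d$, taking $g(j)=\sgn\sum_if_iY_{ij}$, and average over $T$. We get $\Delta_\beta\ge\sigma/\sqrt{2d}$. The bound now follows from Theorem~\ref{th:main}, as $148\sqrt2<210$.

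If $\alpha\ge(d-k+1)\gamma/d$, there is a segment index $l\le k-1$. If also $\alpha\le(d-1)\gamma/d$, it can be chosen with $l\ge\min\{2,k-1\}$. Outside the stated exception, equality therefore puts us in case 2 or 3 of Theorem~\ref{th:eq}, or in case 4 with $l\ge2$. With equal storage capacities, each of these forces equal bandwidths. This completes the proof.

\begin{example}
When $l,m,r$ have order $d$, the penalty in Corollary~\ref{cor:sym} has order $d^{3/2}\sigma$. The exponent cannot be raised. Let $n=d+1$ be a prime congruent to $3$ modulo $4$, let $\chi$ be the Legendre symbol modulo $n$, and set $\beta_{ij}=\bb(1+\chi(i-j))$. Every repair downloads $d\bb$, and $\sigma=\bb$. The matrix $(\chi(i-j))$ has operator norm $\sqrt n$, so Theorem~\ref{th:rev} gives $\delta\le n^{3/2}\lceil\log_2n\rceil\sigma$ for any common storage capacity.
\end{example}

\section{Computing the Capacity}\label{sec:comp}

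\subsection{Proof of Theorem~\ref{th:alg}}

Fix $P$ with $|P|=p\le k$. In \eqref{eq:cap}, list the nodes of $P$ first and the others in decreasing order of $\beta$. For $p<i\le k$, the last $d-i+1$ nodes of this list come after position $i$, because $d+1\le n$. Using them and $\pi_1,\dots,\pi_{i-1}$ as helpers shows that the $i$th term is at most $\Sigma_P(d-i+1)$. Hence $C$ is at most the right side of \eqref{eq:alg}.

Conversely, take a minimizer $\pi$ of \eqref{eq:cap}. Let $P$ consist of the $\pi_i$ whose term equals $\alpha_{\pi_i}$, and let $p=|P|$. Suppose $\pi_i$ is the $e$th node of the sequence outside $P$. Its term is a sum of bandwidths of at least $d-i+1$ nodes outside $\{\pi_1,\dots,\pi_{i-1}\}$. Exactly $i-e$ nodes of $P$ precede $\pi_i$, so at most $p-i+e$ of these helpers lie in $P$. The term is thus at least $\Sigma_P(d-p-e+1)$. Summing over $e=1,\dots,k-p$ proves \eqref{eq:alg}.

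To evaluate the formula, sort the nodes so that $\beta_1\le\dots\le\beta_n$, and fix $p$. The $q$th node outside $P$ enters \eqref{eq:alg} with multiplicity
\[
\nu_p(q)=\max\{0,\ \min\{k,d+1-q\}-p\}.
\]
For $0\le c\le p$, let $D_p(j,c)$ be the least total contribution of nodes $1,\dots,j$ when exactly $c$ of them lie in $P$. Then $D_p(0,0)=0$ and
\[
D_p(j,c)=\min\{D_p(j-1,c-1)+\alpha_j,\ D_p(j-1,c)+\nu_p(j-c)\beta_j\},
\]
where impossible states have value $+\infty$. We have $C=\min_{0\le p\le k}D_p(n,p)$, and there are $O(nk^2)$ states.

For hardness, take a loopless digraph on $[n]$. Set $k=d=n-1$ and $\alpha_j=n$, and let $\beta_{ij}$ indicate the arc $(i,j)$. By \eqref{eq:cap}, $C$ is the least number of backward arcs in an ordering of the vertices. This is the size of a minimum feedback arc set, which is NP-hard to compute~\cite{Ka}.

\subsection{Example}

For $(n,k,d)=(3,2,2)$, storage capacities $(5,6,7)$ and helper bandwidths $(3,4,5)$, the bounds in \cite{EEHP} give $9\le C\le10$. Formula \eqref{eq:alg} gives $C=9$. Now keep the storage and redistribute the same total bandwidth as $\beta_{12}=\beta_{21}=3$, $\beta_{13}=\beta_{31}=4$ and $\beta_{23}=\beta_{32}=5$. This system is aligned with $l=1$ and falls under case 2 of Theorem~\ref{th:eq}, so its capacity is $10$. By Theorem~\ref{th:main}, such complete compensation for unequal storage is impossible when $1\le l\le k-2$ and $k<d$.

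\section{Conclusion}\label{sec:concl}

We have added a dispersion penalty to the average-resource bound and determined when that bound is attained. We have also given a polynomial algorithm for the capacity when bandwidths depend only on the helper, and shown that the general problem is NP-hard. The numerical constants in Theorem~\ref{th:main} have not been optimized, and the best dependence of the coefficients on $n$ remains open. In particular, for $k=d<n-1$ and $1\le l\le k-2$, Theorem~\ref{th:eq} shows that every heterogeneous system has positive loss, but Theorem~\ref{th:main} does not quantify it. It would also be of interest to find comparable penalties relative to the homogeneous exact repair capacity and secrecy capacity.

\appendices

\section{Proof of the Min-Cut Formula \eqref{eq:cap}}\label{app:cap}

In the flow graph, each incarnation of node $j$ is an edge of capacity $\alpha_j$ from an in-vertex to an out-vertex. Repair edges lead from the out-vertices of the helpers to the new in-vertex. Edges of infinite capacity join the source to the initial in-vertices, and $k$ active out-vertices to a user.

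Given $\pi$, let $\pi_1,\dots,\pi_k$ fail in turn, with helper sets that attain the inner minimum in $w$, and connect a user to the replacements. Put their out-vertices on the user's side, together with those of their in-vertices for which $w$ is smaller than the storage capacity. The value of this cut is the sum in \eqref{eq:cap}.

Conversely, consider any finite cut. The out-vertices on the user's side carry at least $k$ distinct node labels. Let $\pi_1,\dots,\pi_k$ be the first $k$ labels to appear there, in order of creation, and consider the first such incarnation of each. If its in-vertex is on the source side, its storage edge is cut. Otherwise it was created by a repair, and all its repair edges from labels outside $\{\pi_1,\dots,\pi_{i-1}\}$ are cut. These edge sets are disjoint for different $i$, which gives the reverse inequality.

\section{Proof of Proposition~\ref{pr:local}}\label{app:local}

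Fix $T$ and write $G=G_T$ and $\mu=\E_\pi X$. Since $s\ge2$, we have $N\ge4$. For a vector $y$ on $T$, let $\|y\|=\frac1N\sum_x|y_x|$. Divide the positions into the blocks
\[
A=\{1,\dots,l\},\qquad B=\{l+1,\dots,k\},\qquad R=\{k+1,\dots,N\}.
\]
Let $\omega(h,i)=1$ if $i\in B$ and $h>i$, and $\omega(h,i)=0$ otherwise.

\subsection{Decomposition of the cut value}

Put $\eta_x=\alpha_x-\ba_T$. Orthogonal projection onto the arrays of the form $u_x+v_y$ gives
\[
\beta^T_{xy}-\bb_T=u_x+v_y+M_{xy}\qquad(x\ne y),
\]
where every row and column of $M$ sums to zero. The left side has total sum zero, so we may take $\sum u_x=\sum v_x=0$. Then
\begin{equation}\label{eq:dec}
X-\mu=\sum_i\psi_{\pi_i}(i)+\sum_{h\ne i}\omega(h,i)M_{\pi_h\pi_i},
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi_x(i)=\begin{cases}
\eta_x,&i\in A,\\
(i-l-1)u_x+(N-i)v_x,&i\in B,\\
mu_x,&i\in R.
\end{cases}
\end{equation}

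For $f,g:T\to[-1,1]$ and uniformly random distinct $x,x',y,y'\in T$, define
\[
\Gamma(f,g)=\tfrac14\E\big[M_{xy}(f(x)-f(x'))(g(y)-g(y'))\big].
\]
Relabeling gives $4\Gamma(f,g)=\E[f(x)g(y)(M_{xy}-M_{x'y}-M_{xy'}+M_{x'y'})]$. Averaging over $x',y'$ and using the zero row and column sums, we find $4\Gamma(f,g)=\E[f(x)M'_{xy}g(y)]$, where
\[
M'_{xy}=\frac N{N-2}M_{xy}+\frac{M_{xy}+M_{yx}}{(N-2)(N-3)} .
\]
Transposition preserves the cut norm, so the triangle inequality gives $\cut{M'}\ge\frac N{N-2}\cut M$. Consequently
\begin{equation}\label{eq:Gamma}
\cut M\le4\max_{f,g}\Gamma(f,g).
\end{equation}

\subsection{Biased failure orders}

\begin{lemma}\label{le:tilt}
Let $(i_p,i_p')$, $p=1,2,\dots$, be disjoint pairs of positions, and let $f_p:T\to[-1,1]$. Put
\begin{align*}
L&=\frac1{2d}\sum_p\sum_{x\in T}f_p(x)\big(\psi_x(i_p)-\psi_x(i_p')\big),\\
\kappa_{pq}&=\omega(i_p,i_q)-\omega(i_p',i_q)-\omega(i_p,i_q')+\omega(i_p',i_q'),\\
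Q&=\sum_{p\ne q}\kappa_{pq}\Gamma(f_p,f_q).
\end{align*}
Then $L+Q\ge-G$ and $Q\ge-G$.
\end{lemma}

\begin{IEEEproof}
Let $Z_p=\frac12(f_p(\pi_{i_p})-f_p(\pi_{i_p'}))\in[-1,1]$. Exchanging the nodes in pair $p$ reverses the sign of $Z_p$ and fixes every other $Z_q$. Hence the Riesz product $\prod_p(1+Z_p)$ is nonnegative with mean $1$, and
\[
\E\Big[(X-\mu)\prod_p(1+Z_p)\Big]\ge-G .
\]
Expand the product. By the same exchange, a term of \eqref{eq:dec} multiplied by $\prod_{p\in I}Z_p$ has mean zero unless the term involves a position from every pair in $I$. Only the sets $I$ of size one or two can therefore contribute.

Conditional on $\pi_i=x$, every $M$ term in \eqref{eq:dec} has mean zero, and $\psi_{\pi_h}(h)$ has mean $-\psi_x(h)/d$ for $h\ne i$. Thus
\[
\E[X-\mu\mid\pi_i=x]=\frac Nd\psi_x(i)-\frac1d\sum_h\psi_x(h),
\]
and the sets of size one contribute $L$. If $h$ is in pair $p$ and $i$ is in pair $q\ne p$, then $\E[M_{\pi_h\pi_i}Z_pZ_q]=\pm\Gamma(f_p,f_q)$, with one sign change for each primed position. So the sets of size two contribute $Q$. This proves $L+Q\ge-G$. Negating all the $f_p$ gives $-L+Q\ge-G$, and averaging gives $Q\ge-G$.
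\end{IEEEproof}

The \emph{type} of a pair records the blocks that contain $i_p$ and $i_p'$. Note that $\omega(h,i)+\omega(i,h)$ indicates whether the earlier of $h,i$ lies in $B$. Hence, for two pairs of the same type,
\begin{equation}\label{eq:types}
\kappa_{pq}+\kappa_{qp}=\begin{cases}
0,&\text{type $BB$ or $AR$},\\
1,&\text{type $AB$},\\
-1,&\text{type $BR$}.
\end{cases}
\end{equation}

\subsection{Five applications of the lemma}

We use the inequality $q(q+1)\le6\lfloor q^2/4\rfloor$ for integers $q\ge2$, together with $b\le s(s+1)$ and $\sqrt b\le\frac54s$.

\emph{Step 1.} Take the $\lfloor m/2\rfloor$ pairs $(l+p,\,l+p+\lceil m/2\rceil)$ and $f_p=-\sgn(v-u)$. Then $Q=0$ by \eqref{eq:types}, and $L\le-\frac12\lfloor m^2/4\rfloor\|v-u\|$ by \eqref{eq:psi}. Hence
\begin{equation}\label{eq:s1}
\|v-u\|\le\frac{12G}{m(m+1)}\le\frac{12G}{b}.
\end{equation}

\emph{Step 2.} Take $t$ pairs of type $AR$ and $f_p=-\sgn(\eta-mu)$. Again $Q=0$, so
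\begin{equation}\label{eq:s2}
t\,\|\eta-mu\|\le2G .
\end{equation}

\emph{Step 3.} Fix $f:T\to[-1,1]$. With $t$ pairs of type $AB$ and $f_p=f$, the inequality $Q\ge-G$ reads $\binom t2\Gamma(f,f)\ge-G$. With $s$ pairs of type $BR$ and $f_p=(-1)^pf$, it reads $\lfloor s/2\rfloor\Gamma(f,f)\ge-G$, because $\sum_{p<q}(-1)^{p+q}=-\lfloor s/2\rfloor$. Since
\[
b\le t(t-1)+2s\le2\tbinom t2+6\lfloor s/2\rfloor,
\]
we conclude that
\begin{equation}\label{eq:s3}
\Gamma(f,f)\ge-8G/b .
\end{equation}

\emph{Step 4.} Pair the last $s$ positions of $B$ with distinct positions of $R$. For $i=k+1-e\in B$ and $i'\in R$, \eqref{eq:psi} gives $\psi(i)-\psi(i')=(r-1)v+e(v-u)$. The sum over $e=1,\dots,s$ is $sy$, where
\[
y=(r-1)v+\tfrac{s+1}2(v-u).
\]
Take $f_p=-z\sgn y$ with $z=\sqrt b/(2s)\le1$. Then $L\le-\sqrt b\,\|y\|/4$. By \eqref{eq:types} and \eqref{eq:s3}, we have $Q\le z^2\binom s2\cdot8G/b\le G$. The lemma gives $\|y\|\le8G/\sqrt b$. By \eqref{eq:s1}, we also have $\frac{s+1}2\|v-u\|\le6G/s\le8G/\sqrt b$. As $r-1\ge r/2$, it follows that
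\begin{equation}\label{eq:s4}
\|v\|\le\frac{32G}{r\sqrt b}\le\frac{40G}b,\qquad\|u\|\le\frac{52G}b .
\end{equation}

\emph{Step 5.} Take $s$ pairs of type $BR$ with $i_1<\dots<i_s$. For $p<q$ we have $\kappa_{pq}=-1$ and $\kappa_{qp}=0$. The lemma therefore gives $\sum_{p<q}\Gamma(f_p,f_q)\le G$. Given $f,g$, let $f_p=f$ for $p\le\lfloor s/2\rfloor$ and $f_p=g$ otherwise. Exactly $\lfloor s^2/4\rfloor$ terms pair an $f$ with a $g$. There are at most $\lfloor s^2/4\rfloor$ other terms, and \eqref{eq:s3} applies to each. Hence
\[
\Gamma(f,g)\le\frac G{\lfloor s^2/4\rfloor}+\frac{8G}b\le\frac{14G}b ,
\]
and \eqref{eq:Gamma} gives $\cut M\le56G/b$.

Combining this with \eqref{eq:s4}, we obtain
\[
\cut{\beta^T-\bb_T}\le\|u\|+\|v\|+\cut M\le148G/b .
\]
Finally, $a\le t\le m$ and $am\le r\sqrt b$. So \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} yield
\[
a\|\eta\|\le a\|\eta-mu\|+am\|u-v\|+am\|v\|\le(2+12+32)G=46G .
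\]

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Let $n=N$. Choose $\xi\in\{-1,0,1\}^N$ with sum zero and at most one zero entry. Let $N'$ be the number of its nonzero entries, and put $\rho=N'/(Nd)$. Fix $\ba,\bb>0$ that satisfy the inequalities defining $l$ strictly. For $\lambda=(\lambda_0,\dots,\lambda_3)\ge0$ and small $\eps>0$, set
\[
\alpha_j=\ba+\eps\lambda_0\xi_j,\qquad
\beta_{ij}=\bb+\eps\big(\lambda_1\xi_i+\lambda_2\xi_j-\lambda_3(\xi_i\xi_j+\rho)\big).
\]
These resources are positive, their averages are $\ba$ and $\bb$, and the system is aligned. In an aligned system with $n=N$, the second inequality of \eqref{eq:chain} is an equality. Hence $\delta=\E X-\min X$.

Write $\xi_A$ and $\xi_R$ for the sums of $\xi_{\pi_i}$ over the blocks $A$ and $R$. The sum over $B\cup R$ is $-\xi_A$. Up to a constant independent of $\pi$,
\[
\frac X\eps=\sum_i\phi(i)\xi_{\pi_i}+\frac{\lambda_3}2\Big(\xi_R^2-\xi_A^2+\sum_{i\in B}\xi_{\pi_i}^2\Big),
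\]
where $\phi=\lambda_0$ on $A$, $\phi=m\lambda_1$ on $R$, and
\[
\phi(k+1-e)=(m-e)\lambda_1+(r-1+e)\lambda_2\qquad(1\le e\le m).
\]
Adding a constant to $\phi$ changes nothing. We use five choices of $\lambda$, the last two only when $s\ge2$. Put $c=l^2+s$.
\[
\begin{array}{c|c|c}
\text{system}&\lambda&\text{upper bound on }\delta/\eps\\\hline
\mathrm{I}&(1,0,0,0)&l\\
\mathrm{II}&(m,1,1/r,0)&m(m-1)/2\\
\mathrm{III}&(m+r-1,1,1,0)&r(r-1)\\
\mathrm{IV}&(0,0,0,1)&c\\
\mathrm{V}&(m+r-1,1,1,r/\sqrt c)&\frac32r\sqrt c
\end{array}
\]
For I, use $|\xi_A|\le l$. For II, $\phi=m$ outside $B$ and $|\phi(k+1-e)-m|\le e-1$. For III and V, the linear part equals $-(r-1)\xi_R$.

For IV and V, note that entries of $\xi$ at distinct positions are negatively correlated. Therefore $\E\xi_R^2\le\min\{r,l+m\}\le l+s$. Also $0\le\xi_A^2\le l^2$, and $\sum_{i\in B}\xi_{\pi_i}^2\in\{m-1,m\}$. In IV this gives $\delta/\eps\le\frac12(l+s+l^2+1)\le c$. In V, we also use $\frac{\lambda_3}2\xi_R^2-(r-1)\xi_R\ge-r^2/(2\lambda_3)$ to get $\delta/\eps\le r^2/(2\lambda_3)+\lambda_3c$. This verifies the table.

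In all cases $\Delta_\alpha=\eps\lambda_0N'/N$. If $\lambda_3=0$, the test functions $f=\xi$ and $g=1$ give
\[
\Delta_\beta\ge\eps\frac{N'}N\Big(\lambda_1-\frac{\lambda_2}d\Big).
\]
For IV, the test functions $f=-\xi$ and $g=\xi$ give $\Delta_\beta\ge\eps\big(N'(N'-1)/(Nd)-\rho^2\big)$.

If $s=0$, system I has $\delta\le\eps\min\{k,r\}$, since $\xi_A=-\xi_R$, and it has $\Delta_\alpha\ge2\eps/3$. The choice $\lambda=(0,1,0,0)$ has $\delta=0<\Delta_\beta$. If $s=1$, system II (when $m=1$) or system III (when $r=1$) has $\delta=0$ and both dispersions positive.

Now let $s\ge2$, so that $d\ge3$ and $N'/N\ge4/5$. For systems I, II, III and V, the ratio $\delta/\Delta_\alpha$ is at most twice
\[
l,\qquad m,\qquad\min\{r,r^2/m\},\qquad r\sqrt c/m,
\]
respectively. If $a=t$, one of the first three suffices. Otherwise $a=r\sqrt b/m<t\le\sqrt b$, so $r<m$. We then use III if $l\ge r$, since $\sqrt b\ge r$, and V if $l<r$, since $b=c$.

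Systems II, III and IV all have $\Delta_\beta\ge\eps/2$. We have $\delta\le b\eps$ in IV if $t=l$, in II if $t=m$, and in III if $t=r$. This gives the second system of the theorem.

\section{Proof of Theorem~\ref{th:eq}}\label{app:eq}

Suppose $C=C^{ho}$. Since $\E X=C^{ho}$, equality holds in \eqref{eq:chain}, term by term, for every $T$ and $\pi$. Thus $X\equiv C^{ho}$ and
\begin{equation}\label{eq:terms}
w(j,F)=\begin{cases}
\alpha_j,&|F|<l,\\
\sum_{i\in S\setminus F}\beta_{ijS}\quad\text{for every }S\supseteq F,&l\le|F|<k.
\end{cases}
\end{equation}
Taking $F=S\setminus U$ of size $l-1$ or $l$ shows that the system is aligned. Conversely, alignment always implies the first line of \eqref{eq:terms}. We now prove necessity and sufficiency in each case.

\emph{Case 1: $l=k$.} If $X$ is constant, then $\alpha(F)$ is the same for all $k$-sets $F$. As $k<n$, all $\alpha_j$ are equal. Sufficiency follows from the first line of \eqref{eq:terms}.

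\emph{Case 2: $l=k-1$.} The identity $X\equiv C^{ho}$ says that
\[
\sum_{i\in U}(\alpha_i-\beta_{ijS})=\alpha(S)-C^{ho}
\]
for all $j,S$ and all $r$-subsets $U$ of $S$. Since $1\le r<d$, this is equivalent to $\beta_{ijS}=\alpha_i-\tau_S$, where $\tau_S=(\alpha(S)-C^{ho})/r$.

For sufficiency, it is enough to show that $w(j,F)\ge C^{ho}-\alpha(F)$ whenever $|F|=k-1$. For $S\supseteq F$, alignment gives $\alpha_j\ge\sum_{i\in S\setminus F}\beta_{ijS}=C^{ho}-\alpha(F)$. In particular, any $k$ nodes have total storage at least $C^{ho}$. For an arbitrary helper set $S$, we have $|S\setminus F|=r+|F\setminus S|$, and so
\[
\sum_{i\in S\setminus F}\beta_{ijS}=C^{ho}-\alpha(F)+\sum_{x\in F\setminus S}(\alpha_x-\tau_S).
\]
Choose $F_0\subset S$ of size $k-2$. Alignment gives $\alpha_j\le\sum_{i\in S\setminus F_0}\beta_{ijS}=C^{ho}-\alpha(F_0)-\tau_S$. For $x\in F\setminus S$ we also have $\alpha(F_0)+\alpha_j+\alpha_x\ge C^{ho}$. Hence $\alpha_x\ge\tau_S$, as required.

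\emph{Case 3: $m\ge2$ and $k<n-1$.} Sufficiency is immediate: the system is homogeneous if $l\ge1$, and alignment makes the storage constraints inactive if $l=0$.

For necessity, suppose first that $r\ge2$. Theorem~\ref{th:main} shows that each $\beta^T$ is constant, and that all $\alpha_j$ are equal if $l\ge1$. The identity $X\equiv C^{ho}$ then forces the same constant for every $T$.

Suppose instead that $r=1$, so that $k=d\le n-2$. Exchanging the last two positions in \eqref{eq:X} shows that each $\beta^T$ is symmetric. For $|F|=d-1$ and distinct $i,j\notin F$, apply \eqref{eq:terms} inside $T=F\cup\{i,j\}$ to get
\[
w(j,F)=\beta^T_{ij}=\beta^T_{ji}=w(i,F).
\]
Call this common value $\varphi(F)$. Every bandwidth is a value of $\varphi$. Now let $|F|=d-2$, which is at least $l$. For distinct $h,i,j\notin F$, \eqref{eq:terms} gives
\[
w(j,F)=\varphi(F\cup\{h\})+\varphi(F\cup\{i\}).
\]
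At least four nodes lie outside $F$. Given two of them, $i$ and $i'$, we can choose $h,j$ distinct from both, and conclude that $\varphi(F\cup\{i\})=\varphi(F\cup\{i'\})$. Any two $(d-1)$-sets are connected by such exchanges, so all bandwidths are equal. If $l\ge1$, the constancy of $X$ now makes all $\alpha_j$ equal, as in Case 1.

\emph{Case 4: $m\ge2$ and $k=d=n-1$.} An aligned system with $n=N$ has $C=\min X$. It therefore suffices to show that the listed conditions are equivalent to the constancy of $X$. Exchanging the last two positions shows that symmetry of $\beta$ is necessary, so assume it. If $l=0$, then $X=\sum_{i<j}\beta_{ij}$ is constant. If $l=1$, then
\[
X=\sum_{i<j}\beta_{ij}+\alpha_{\pi_1}-\sum_{i\ne\pi_1}\beta_{i\pi_1},
\]
which gives the stated condition. If $l\ge2$, put $c_{ij}=\beta_{ij}-(\alpha_i+\alpha_j)/m$ and let $W$ be the set of the last $m+1$ nodes. Then
\[
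X=\alpha([n])+\sum_{\{i,j\}\subseteq W}c_{ij}.
\]
This is constant if the $c_{ij}$ are equal. Conversely, if it is constant, then $\sum_{h\in U}(c_{ih}-c_{jh})=0$ for all $i\ne j$ and all $m$-subsets $U$ of $[n]\setminus\{i,j\}$. The latter set has $l+m-1>m$ elements, so $c_{ih}=c_{jh}$ for all distinct $h,i,j$. By symmetry, all the $c_{ij}$ are equal.

\end{document}
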